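# Sharp Width Thresholds for Network-based Approximate Linear Programming on Knapsack and Repairman Problems

Claude

*Autonomous unpublished manuscript*

Nadarajah and Cire bound a dynamic program by synchronizing flows across several networks, each a transition-preserving partition of the state space. We determine how wide such networks must be for two of their recursions, allowing any number of networks tailored to the instance.

For knapsack problems with capacity $W$, one network of width $W+1$ is exact. We show that combined width $(1-\varepsilon)W$ leaves an unbounded ratio between bound and optimum, in every variable order. This holds with high probability for $J$ weights drawn uniformly from $\{1,\dots,R\}$, when $R\ge25$, $R\log R\ll W\ll JR$, and profits lie within a factor of two.

For the metric weighted traveling repairman problem with $\nu$ customers and elapsed time in the state, the worst-case threshold is $\nu^{(1/2+o(1))\nu}$. One network of this width achieves any fixed ratio above 1. For fixed $0<\delta<1/2$, families of combined width $\nu^{(1/2-\delta)\nu}$ have asymptotically the same worst-case ratio as a single network that ignores time, and this ratio exceeds 1.53.

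*Key words*: approximate linear programming, state aggregation, lower bounds, knapsack, minimum latency

## 1. Introduction

Dynamic programs for packing, scheduling, and routing often have a state component that accumulates, such as a load or a clock. Its range can account for most of the state space, which makes it a natural target for aggregation.

Nadarajah and Cire (2017) combine several aggregations in one approximate linear program (ALP). Each aggregation is a network, and the resulting synchronized network linear program (S-NLP) has one balance constraint per node. They prove that S-NLP is at least as strong as each of its networks, and that repeated disaggregation makes it exact after finitely many steps. They also observe that the bound may become tight well before the state space has been rebuilt.

We ask how much compression can be guaranteed. There is reason to hope for a great deal, since $K$ networks of width two can distinguish $2^K$ states. We measure a family by its *combined width* $\omega$, which is at most the largest number of balance constraints in a stage. We do not charge for finding the networks or for solving S-NLP, so our lower bounds apply to every construction and refinement rule.

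Our first results concern the knapsack recursion, with or without the quadratic energy cost in the running example of Nadarajah and Cire. For random weights, in the parameter range of the abstract, no constant fraction of the width can be saved: the ratio of bound to optimum is unbounded at width $(1-\varepsilon)W$ and equals one at width $W+1$. (With the energy cost, profits must also be large enough to cover it.) For the classical objective and a capacity that is a small constant fraction of the total weight, branch and bound based on such networks needs exponentially many nodes. On explicit instances with a given job order, we also obtain the tight threshold $\Theta(2^{J/2})$. A ratio of $2-o(1)$ persists there at width $o(W)$ even if polynomials of fixed degree are added to the basis.

Our second set of results concerns their recursion for the weighted traveling repairman problem. Here the worst-case ratio over metric instances has a long plateau. It does not improve asymptotically as the width grows from $\nu2^\nu$ to $\nu^{(1/2-\delta)\nu}$, and it falls to $1+\varepsilon$ at width $\nu^{(1/2+o(1))\nu}$. The hard instances use customers of weight zero and travel times with $O(\nu\log\nu)$ bits.

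Both thresholds have one cause. A network that merges two values of an additive state must later merge their translates, so it becomes periodic. We construct a single distribution, supported on $\omega$ consecutive values, whose translates look the same to every network in the family. Flow can then discard accumulated load or time without violating a balance constraint.

We review related work in §2 and describe the model in §3. We present the periodicity lemma in §4 and apply it to knapsack problems in §5 and to routing in §6. We conclude in §7. All proofs are in the appendix.

## 2. Literature Review

The ALP approach originates with Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003), and Toriello (2014) applies it to the traveling salesman problem. A single network basis function is a state-space relaxation in the sense of Christofides et al. (1981). Networks that record a residue are close relatives of the group relaxations of Gomory (1969). We are not aware of earlier lower bounds on the combined width of synchronized networks for the recursions studied here.

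The closest lower bounds concern one diagram or one enumeration scheme. Hosaka et al. (1997) show that exact ordered decision diagrams for threshold functions of $J$ variables have worst-case size $\Theta(2^{J/2})$ in a given order. Jukna (2014) proves that incremental dynamic programs for knapsack need about $JW$ subproblems. Chvátal (1980) gives exponential bounds for algorithms that combine branching, bounding, and dominance. These models do not include synchronization. Applying a single-diagram bound to the product of $K$ networks constrains only the product of their widths, which leaves open that their sum is logarithmic. Our bounds control the sum, and they hold for approximate as well as exact relaxations.

Several ingredients are classical:

- The pigeonhole step in §4 is the usual argument that unary automata are eventually periodic. The role of the sum of the periods recalls Fine and Wilf (1965).
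- Two copies of the powers of two form a standard hard input for decision diagrams.
- We cover intervals by subset sums with the Fourier method, as in Alon and Freiman (1988).
- Our upper bounds use the meet-in-the-middle count of Horowitz and Sahni (1974).
- The constant 1.53 comes from the linear search calculation of Beck and Newman (1970).

## 3. Background Material

We recall S-NLP in §3.1. In §3.2 we introduce the knapsack recursion and show that synchronization can save exponentially in width.

### 3.1. Network Basis Functions

A dynamic program has stages $n=1,\dots,N$, a root state, action sets $\mathcal X_n(s)$, transitions $f_n(s,x)$, and rewards $r_n(s,x)$. We write OPT for its optimal value. A family of networks $k=1,\dots,K$ has node sets $\mathcal U_{k,n}$. Throughout, we impose Assumption 1 of Nadarajah and Cire (2017), in the following form.

**Assumption 1.** *For every $k$ and $n$, the nodes in $\mathcal U_{k,n}$ partition the reachable states of stage $n$. If two states share a node and an action is feasible at both, then their successors under this action share a node.*

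Nadarajah and Cire also allow nodes to contain unreachable states. This only weakens their bound, so our negative results cover that case.

Two random states of the same stage are *indistinguishable* if, in each network, their nodes have the same distribution. By Assumption 1, indistinguishability is preserved when we apply a fixed action that is feasible for both.

A *synchronized walk* is a sequence of random pairs $(s_n,x_n)$, $n<N$, in which $s_1$ is the root, $s_n$ is reachable, $x_n\in\mathcal X_n(s_n)$, and $s_n$ is indistinguishable from $f_{n-1}(s_{n-1},x_{n-1})$ for $n\ge2$. The distributions of these pairs are exactly the feasible flows of the dual ALP whose basis functions are the node indicators. Theorem 1 of Nadarajah and Cire identifies this program with S-NLP, so the S-NLP bound is

$$\overline V=\max\Big\{\sum_{n<N}\mathbb E\,r_n(s_n,x_n):\ (s_n,x_n)_{n<N}\text{ is a synchronized walk}\Big\}.$$

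For $K=1$, this is a longest path in the network, where each arc receives the best reward among the states at its tail. An additional basis function $\phi$ adds the requirement $\mathbb E\phi(s_n)=\mathbb E\phi(f_{n-1}(s_{n-1},x_{n-1}))$. For cost minimization we denote the bound by $\underline V$.

The *combined width* of the family is

$$\omega:=1+\max_n\sum_{k=1}^K\big(|\mathcal U_{k,n}|-1\big).$$

For one network, this is the usual width.

### 3.2. The Knapsack Recursion

There are $J$ jobs with positive integer weights $w_n$ and profits $p_n\ge0$, and an integer capacity $W$. For $\theta\in\{0,1\}$, consider

$$\max_{x\in\{0,1\}^J}\Big\{\sum_np_nx_n-\theta\Big(\sum_nw_nx_n\Big)^2:\ \sum_nw_nx_n\le W\Big\}.$$

The case $\theta=0$ is the classical knapsack problem, and $\theta=1$ is the data center problem of Nadarajah and Cire. The state is the current load $s$. Action $x$ is feasible if $s+w_nx\le W$. It leads to load $s+w_nx$ and earns $p_nx-\theta((s+w_nx)^2-s^2)$.

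**Example 1.** Let $\theta=1$, $A=4^L$, and $W=2A$. Jobs $n=1,\dots,L$ have $w_n=2^{n-1}$ and $p_n=2Aw_n$. A last job has weight $A$ and profit $A^2+2^{L+1}A$. A single network is exact only if its width is at least $2^L$. In contrast, the $L$ networks that each record one of the $L$ lowest binary digits of the load are jointly exact, with $\omega=L+1$ (see EC.1). Lower bounds for one network therefore do not carry over to S-NLP in general. ■

## 4. Periodicity of Networks over Additive States

Suppose that a first group of decisions can produce any value in an interval, and that a second group can add any value in another interval. Lemma 1 shows that the networks then fail to detect translations of a suitable distribution. All values and increments in it are integers.

**Lemma 1.** *Fix a family of combined width $\omega$ and integers $a,a',b$ with $a+a'+\omega-1\le b$. Let $\sigma(z)$, $z\in[a,a+\omega]$, be reachable states of one stage, and let $\sigma'(z)$, $z\in[a+a',b]$, be states of a later stage. Suppose that for each $d\in[a',b-a]$, a single action sequence leads feasibly from $\sigma(z)$ to $\sigma'(z+d)$ for all $z\in[a,a+\omega]$ with $z+d\le b$.*

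*Then there is a random integer $Z\in[a+a',a+a'+\omega-1]$ such that $\sigma'(Z+j)$ and $\sigma'(Z)$ are indistinguishable whenever $0\le j\le b-(a+a'+\omega-1)$.*

In the proof, network $k$ acquires a period $q_k$. The least common multiple of these periods can far exceed the number of states, so there may be no two states that all the networks confuse. However, a sum of independent uniform variables on $\{0,\dots,q_k-1\}$ is uniform modulo every $q_k$, and it takes only $1+\sum_k(q_k-1)$ values.

**Example 2.** Let $W=14$, and let two networks record the load modulo 3 and modulo 5. Together they identify every state. Yet if $Z\in[0,6]$ is the sum of independent uniform variables on $\{0,1,2\}$ and $\{0,\dots,4\}$, then $Z,Z+1,\dots,Z+8$ are indistinguishable. ■

## 5. Knapsack Problems

Lemma 1 lets a synchronized walk accept a job and then return to its previous load distribution. The capacity then places no limit on the number of later jobs accepted.

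**Proposition 1.** *Let $n_1<n_2<J$, and let $a\ge0$ be an integer. Suppose that every integer in $[a,W]$ is a subset sum of $w_1,\dots,w_{n_1}$ and also of $w_{n_1+1},\dots,w_{n_2}$. If $\omega\le W+1-2a-\max_{n>n_2}w_n$, then*

$$\overline V\ge\sum_{n>n_2}(p_n-2\theta Ww_n)^+-\theta W^2 .$$

We apply this result to explicit instances in §5.1 and to random instances in §5.2.

### 5.1. Worst-case Instances

Let $W=2^L-1$ and $1\le w\le W$. The instance $I(L,m,w)$ begins with the weights $1,2,4,\dots,2^{L-1}$, followed by the same list again, all with profit zero. It ends with $m$ jobs of weight $w$ and profit one. Thus $J=2L+m$.

**Theorem 1.** *Let $\theta=0$, with the jobs processed in the given order.*

*(i) On $I(L,m,w)$, every family with $\omega\le W+1-w$ has $\overline V\ge m$, whereas $\mathrm{OPT}\le\lfloor W/w\rfloor$. In particular, for $w=2^{L-1}$, we have $\overline V\ge m\cdot\mathrm{OPT}$ whenever $\omega\le2^{(J-m)/2-1}$.*

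*(ii) On $I(L,2,2^{L-1})$, where $\mathrm{OPT}=1$, add all polynomials in the load of degree at most $D\ge1$ to the basis at every stage. The resulting bound is at least $2-C_D\,\omega/W$, where $C_D$ depends only on $D$.*

*(iii) Every instance has an exact single network of width at most $\min\{W+1,2^{\lfloor J/2\rfloor}\}$.*

Part (iii) is the classical decision diagram bound, included for comparison. With part (i), it shows that the worst-case width needed for any fixed ratio is $\Theta(2^{J/2})$, whether one network or many are used. Taking $w=1$ and $m$ large shows that even combined width $W$ can give an arbitrarily poor bound.

The factor 2 in part (ii) is best possible when each job fits on its own. Indeed, for $\lambda\ge0$ the affine functions $\lambda(W-s)+\sum_{i\ge n}(p_i-\lambda w_i)^+$ satisfy the Bellman inequalities. The best $\lambda$ gives the usual linear relaxation, whose value is at most $2\,\mathrm{OPT}$.

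### 5.2. Random Instances and Branch and Bound

The instances above rely on their job order, while the implementation of Nadarajah and Cire may reorder variables during the search. For random weights, reordering does not remove the obstacle.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $J\to\infty$. Let the integers $R=R(J)\ge25$ and $W=W(J)$ satisfy $R\log R=o(W)$ and $W\le10^{-6}JR$. Draw the weights independently and uniformly from $\{1,\dots,R\}$. With probability tending to one, the following holds simultaneously for all nonnegative profits, all job orders, and all families with $\omega\le(1-\varepsilon)W$:*

$$\overline V\ge\sum_{n\in F}(p_n-2\theta Ww_n)^+-\theta W^2,$$

*where $F$ consists of the last $\lceil J/1000\rceil$ jobs. On the same event, this statement holds for every subinstance obtained by deleting at most $J/1000$ jobs and reducing the capacity by at most $\varepsilon W/2$.*

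We have not optimized the numerical constants.

**Corollary 1.** *In the setting of Theorem 2, the following hold with probability tending to one.*

*(i) Suppose that $W=o(JR)$ and that the profits lie in $[P,2P]$, where $P>0$ and $P\ge4\theta WR$. Then $\overline V/\mathrm{OPT}$ exceeds any prescribed constant, for every order and every family with $\omega\le(1-\varepsilon)W$.*

*(ii) Suppose that $\theta=0$, $W=\lfloor10^{-8}JR\rfloor$, and the profits lie in $[1,2]$. Consider branch and bound that branches on single variables and prunes only by infeasibility or by S-NLP bounds with $\omega\le(1-\varepsilon)W$. Its tree has $2^{\Omega(\varepsilon J)}$ nodes, even if the order and the networks are chosen afresh at every node.*

For example, when $R=100$ in part (ii), the exact recursion has $O(J^2)$ states. Giving up one percent of its width forces an exponential search.

## 6. The Weighted Traveling Repairman Problem

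A crew leaves a depot and visits $\nu$ customers with weights $w_v\ge0$, minimizing the weighted sum of arrival times. We give the depot weight zero and omit the return to it. An instance is *metric* if its travel times $t(u,v)\ge0$ are symmetric and satisfy the triangle inequality.

The recursion of Nadarajah and Cire (2017, §6.3) has states $(S,v,T)$, which record the visited set, the last vertex, and the elapsed time. Visiting $x\notin S$ costs $w_x(T+t(v,x))$ and leads to $(S\cup\{x\},x,T+t(v,x))$.

Our benchmark is the *time-free network*, which records $(S,v)$ and has width at most $\nu2^\nu$. Its bound is

$$V^0=\min_{v_1,\dots,v_\nu}\ \sum_{j=1}^\nu w_{v_j}\big(\tau_{j-1}+t(v_{j-1},v_j)\big).\tag{1}$$

Here the minimum is over customer orders, $v_0$ is the depot, and $\tau_0=0$. The value $\tau_j$ is the least duration of a path from the depot that visits exactly $v_1,\dots,v_j$, in any order ending at $v_j$. Let $\rho^*$ be the supremum of $\mathrm{OPT}/V^0$ over metric instances with $V^0>0$.

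**Theorem 3.** *The following hold for this recursion.*

*(i) We have $\rho^*\ge(1+\gamma)/3>1.53$, where $\gamma=3.591\ldots$ solves $\gamma\ln\gamma=\gamma+1$.*

*(ii) Fix $0<\rho<\rho^*$ and $0<\delta<1/2$. For all large $\nu$, there is a metric instance with $\nu$ customers and integer travel times of $O(\nu\log\nu)$ bits on which every family with $\omega\le\nu^{(1/2-\delta)\nu}$ has $\mathrm{OPT}>\rho\,\underline V$.*

*(iii) For every instance and every $\varepsilon\in(0,1]$, some single network of width $O(\nu^42^\nu\lfloor\nu/2\rfloor!/\varepsilon)$ has $\mathrm{OPT}\le(1+\varepsilon)\underline V$.*

Consequently, the combined width needed to guarantee any fixed ratio in $(1,\rho^*)$ on metric instances is $\nu^{(1/2+o(1))\nu}$.

For part (ii), we start from an instance that is bad for the time-free network and add two clusters near the depot, each holding almost half of the customers. The main step is to design a cluster whose traversal times include almost as many consecutive integers, on a logarithmic scale, as it has visiting orders. The two clusters then supply the two intervals in Lemma 1. From that point on, a synchronized walk can reset its clock after each visit, as the time-free network does.

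## 7. Conclusions

We have established sharp width thresholds for network ALPs on two recursions with an additive state. The lower bounds also apply to the chordal relaxation of Nadarajah and Cire, which is no stronger than S-NLP. They limit the finite convergence theorem for their dynamic method as well: on our instances, any refinement procedure that preserves Assumption 1 must reach these widths before its bound becomes tight.

The results concern the stated recursions under Assumption 1, and they suggest where to depart from that setting. Our proofs use the disjointness of nodes and do not cover relaxed decision diagrams whose state sets overlap. Basis functions of another kind can also help greatly. The repairman value function equals $T\sum_{x\notin S}w_x$ plus a function of $(S,v)$. Adding this one basis function therefore makes the time-free network exact, while in the worst case no family of combined width $\nu^{(1/2-\delta)\nu}$ can substitute for it. We leave the exact value of $\rho^*$ open.

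# Appendix

## EC.1. Details of Example 1

Let $s<2^L$ be the load of the first $L$ jobs. The objective is $2^{L+1}A-s^2$ if the last job is accepted, and $2As-s^2$ otherwise. Hence $\mathrm{OPT}=2^{L+1}A$, and accepting the last job at load $s$ earns $\mathrm{OPT}-2As\ge0$.

Suppose that a single network merges $s<s'$ at stage $L+1$. A synchronized walk can reach $s'$, switch to $s$, and accept the last job. It earns $\mathrm{OPT}+2A(s'-s)-(s')^2>\mathrm{OPT}$. An exact network must therefore separate all $2^L$ loads.

The digit networks satisfy Assumption 1 because no carries occur. Up to stage $L+1$, indistinguishable loads have equal means. The first $L$ stages thus earn at most $2A\,\mathbb Es_{L+1}$, and the last earns at most $\mathrm{OPT}-2A\,\mathbb Es_{L+1}$.

## EC.2. Proofs

**Proof of Lemma 1.** Let $m_k\le\omega$ be the number of nodes of network $k$ at the earlier stage. Two of $\sigma(a),\dots,\sigma(a+m_k)$ share a node. Call them $\sigma(a+t_k)$ and $\sigma(a+t_k+q_k)$, where $t_k\ge0$, $q_k\ge1$, and $t_k+q_k\le m_k$.

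For $z\in[a+a'+t_k,\,b-q_k]$, apply the action sequence for $d=z-a-t_k$ to both states. By Assumption 1, $\sigma'(z)$ and $\sigma'(z+q_k)$ share a node of network $k$. Put $t=\max_kt_k$. For $z\in[a+a'+t,b]$, the node of $\sigma'(z)$ in network $k$ therefore depends only on $z$ modulo $q_k$.

Let $U_k$ be independent and uniform on $\{0,\dots,q_k-1\}$, and set

$$Z=a+a'+t+\sum_kU_k.$$

This variable has the stated range, because

$$t+\sum_k(q_k-1)\le\sum_k(t_k+q_k-1)\le\sum_k(m_k-1)\le\omega-1.$$

For each permitted $j$, the variable $Z+j$ lies in $[a+a'+t,b]$ and is uniform modulo every $q_k$. Hence the node distribution of $\sigma'(Z+j)$ in each network does not depend on $j$. □

**Proof of Proposition 1.** Apply Lemma 1 at stages $n_1+1$ and $n_2+1$, with $a'=a$, $b=W$, and $\sigma(z)=\sigma'(z)=z$. The loads in $[a,a+\omega]$ are reachable because $a+\omega\le W$. The action sequence for $d$ accepts a subset of the second block with total weight $d$.

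We obtain a random load $Z$ such that, for every $n>n_2$, we have $Z+w_n\le W$ and the loads $Z+w_n$ and $Z$ are indistinguishable at stage $n_2+1$. Rejecting a job is always feasible and preserves the load. These loads therefore remain reachable and indistinguishable at all later stages.

Construct a synchronized walk as follows. First follow an actual path to load $Z$ at stage $n_2+1$, earning at least $-\theta W^2$. At each stage $n>n_2$, start from $Z$ and accept the job if $p_n>2\theta Ww_n$. After an acceptance, replace $Z+w_n$ by $Z$. Since $(Z+w_n)^2-Z^2\le2Ww_n$, this stage earns at least $(p_n-2\theta Ww_n)^+$. □

**Proof of Theorem 1.** (i) Apply Proposition 1 with $a=0$, $n_1=L$, and $n_2=2L$.

(ii) The bound is nonnegative, so by enlarging $C_D$ we may assume that $\omega<W/2$ and $W>4D$. Put $w=2^{L-1}$ and $h=W+1-\omega=2w-\omega$. As in the preceding proof, there is a random $Z\in[0,\omega-1]$ whose shifts by $0,\dots,h$ are indistinguishable from stage $2L+1$ onward.

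Let $y_i=i\lfloor h/D\rfloor$ for $i=0,\dots,D$, and let $\ell_i$ be the Lagrange interpolation polynomials for these points. The spacing is at least $W/(4D)$, so $|\ell_i'|\le D(4D)^D/W$ on $[0,W]$. Set $c_i=\ell_i(w)-\ell_i(w-\omega)$. Every polynomial $g$ of degree at most $D$ satisfies

$$g(w)-g(w-\omega)=\sum_ic_ig(y_i).$$

Taking $g=1$ shows that $\sum_ic_i^+=\sum_ic_i^-$. Call this common value $\eta$, and note that $\eta=O_D(\omega/W)$. Writing $\delta_y$ for a point mass, let $Y$ and $Y'$ be independent of $Z$ with respective laws

$$\frac{\delta_w+\sum_ic_i^-\delta_{y_i}}{1+\eta}\qquad\text{and}\qquad\frac{\delta_{w-\omega}+\sum_ic_i^+\delta_{y_i}}{1+\eta}.$$

Both lie in $[0,h]$, and their moments agree up to order $D$. Hence $Z+Y$ and $Z+Y'$ are indistinguishable and have equal moments up to order $D$.

With probability $1/(1+\eta)$, the walk reaches $Z$ and accepts the first profitable job. With probability $c_i^-/(1+\eta)$, it reaches $Z+y_i$ and rejects that job. The resulting load has the law of $Z+Y$, and we replace it by $Z+Y'$. Whenever $Y'=w-\omega$, the second profitable job fits, because $Z+2w-\omega\le W$. Accepting it in that case gives a total of at least $2/(1+\eta)\ge2-2\eta$.

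(iii) Merge the loads at stage $n$ that have the same feasible completions. This satisfies Assumption 1. The paths of the network are exactly the feasible solutions, and rewards do not depend on the state, so the network is exact.

There are at most $\min\{W+1,2^{n-1}\}$ reachable loads. Their completion sets are nonempty and nested, so there are also at most $2^{J-n+1}$ classes. □

The proof of Theorem 2 uses two lemmas, both under its hypotheses. These hypotheses imply $\log R=o(J)$. Let $\|x\|$ be the distance from $x$ to the nearest integer, and let $\mathcal A=[1/(2R),1/2]$. Call job $n$ *$\alpha$-spread* if $\|\alpha w_n\|\ge1/128$. Call a set of jobs *mixing* if, for every $\alpha\in\mathcal A$, it contains at least $J/1000$ jobs that are $\alpha$-spread.

**Lemma EC.1.** *With probability tending to one, for all $\alpha,\alpha'\in\mathcal A$, at least $J/200$ jobs are both $\alpha$-spread and $\alpha'$-spread.*

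*Proof.* Fix $\alpha,\alpha'$. Put $h=\lfloor R/2\rfloor$ and $x=\min\{\lfloor R/4\rfloor,\lfloor1/(2\alpha)\rfloor\}$. Then $1\le x\le h/2$ and $1/16\le\alpha x\le1/2$. For each $w\in\{1,\dots,h-x\}$, at least one of $\|\alpha w\|$ and $\|\alpha(w+x)\|$ is therefore at least $1/32$. Each integer occurs in at most two such pairs, so at least $h/4$ integers $w\in[1,h]$ have $\|\alpha w\|\ge1/32$. The same holds for $\alpha'$.

Let $C$ be the set of integers $w\in[1,R]$ with both $\|\alpha w\|\ge1/64$ and $\|\alpha'w\|\ge1/64$. If $w,w'\in[1,h]$ satisfy $\|\alpha w\|\ge1/32$ and $\|\alpha'w'\|\ge1/32$, then one of $w$, $w'$, and $w+w'$ belongs to $C$. Indeed, if the first two do not, then $\|\alpha'w\|$ and $\|\alpha w'\|$ are below $1/64$, and the triangle inequality gives $w+w'\in C$. Choosing $w,w'$ independently and uniformly from $\{1,\dots,h\}$ now shows that $1/16\le3|C|/h$. Hence $|C|\ge h/48\ge R/100$.

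By the Chernoff bound, fewer than $J/200$ weights lie in $C$ with probability at most $e^{-J/800}$. Take a union bound over the $O(R^2)$ pairs from a grid in $\mathcal A$ of spacing at most $1/(128R)$. Moving $\alpha$ to a nearest grid point changes each $\|\alpha w_n\|$ by at most $1/128$, which proves the claim. □

**Lemma EC.2.** *For all large $J$, every integer $y\in[\varepsilon W/8,W]$ is a subset sum of every mixing set $X$.*

*Proof.* It suffices to prove the claim eventually along an arbitrary sequence of weights, sets $X$, and targets $y$, with $J\to\infty$.

Taking $\alpha=1/(2R)$ shows that $X$ contains at least $J/1000$ weights of size at least $R/64$. Hence $q:=y/\sum_{n\in X}w_n\le1/2$. Also $\mu:=qJ\ge y/R$, so $\mu/\log R\to\infty$.

Select each job of $X$ independently with probability $q$. The selected weight $Y$ has mean $y$ and variance $\varsigma^2=q(1-q)\sum_{n\in X}w_n^2=\Theta(\mu R^2)$. With $\varphi(\alpha)=\mathbb Ee^{2\pi i\alpha(Y-y)}$, we have

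$$\Pr(Y=y)=\int_{-1/2}^{1/2}\varphi(\alpha)\,d\alpha,\qquad|\varphi(\alpha)|\le\exp\Big(-8q(1-q)\sum_{n\in X}\|\alpha w_n\|^2\Big).$$

The inequality follows from $|1-q+qe^{2\pi it}|^2=1-4q(1-q)\sin^2\pi t$ and $|\sin\pi t|\ge2\|t\|$.

For $|\alpha|\in\mathcal A$, the mixing property gives $|\varphi(\alpha)|\le e^{-\Omega(\mu)}=o(1/\varsigma)$. For $|\alpha|\le1/(2R)$, we have $\|\alpha w_n\|=|\alpha|w_n$, so $|\varphi(\alpha)|\le e^{-8\varsigma^2\alpha^2}$.

Each summand of $Y$ is at most $R=o(\varsigma)$. The Lindeberg central limit theorem therefore gives $\varphi(u/\varsigma)\to e^{-2\pi^2u^2}$ for each fixed $u$. Substituting $\alpha=u/\varsigma$ on $|\alpha|\le1/(2R)$ and using dominated convergence, we obtain $\varsigma\Pr(Y=y)\to(2\pi)^{-1/2}>0$. □

**Proof of Theorem 2.** Assume the event of Lemma EC.1. Delete at most $J/1000$ jobs, order the rest arbitrarily, and let $W'\in[(1-\varepsilon/2)W,W]$ be the capacity. For every pair $\alpha,\alpha'$, at least $4J/1000$ remaining jobs are spread for both. In particular, the remaining jobs form a mixing set.

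Let $X_1$ be the shortest mixing prefix. By minimality, there is an $\alpha$ for which $X_1$ has fewer than $J/1000+1$ spread jobs. For every $\alpha'$, more than $3J/1000-1$ jobs after $X_1$ are then $\alpha'$-spread. For large $J$, the jobs after $X_1$ thus form a mixing set. Let $X_2$ be its shortest mixing prefix, and choose $\alpha'$ for which $X_2$ has fewer than $J/1000+1$ spread jobs.

More than $2J/1000-2$ of the jobs that are spread for both $\alpha$ and $\alpha'$ lie after $X_1\cup X_2$. For large $J$, all of $F$ therefore lies after these two blocks.

Put $a=\lceil\varepsilon W/8\rceil$. By Lemma EC.2, the subset sums of each block include all integers in $[a,W']$. Since $R=o(W)$, for large $J$ we have

$$W'+1-2a-R\ge(1-3\varepsilon/4)W-1-R\ge\omega.$$

Proposition 1 applies with capacity $W'$, and replacing $W'$ by $W$ only lowers its right-hand side. □

**Proof of Corollary 1.** Fix $\beta>0$. With probability tending to one, at most $2\beta J$ weights are at most $\beta R$. Every feasible solution then contains at most $2\beta J+W/(\beta R)$ jobs.

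(i) We have $\mathrm{OPT}\le(4\beta+o(1))JP$, and a single job shows that $\mathrm{OPT}>0$. Theorem 2 gives $\overline V\ge JP/2000-PW/(4R)=(1/2000-o(1))JP$. Since $\beta$ is arbitrary, the claim follows.

(ii) Taking $\beta=10^{-4}$ gives $\mathrm{OPT}\le6\cdot10^{-4}J$. Let $d=\lfloor\varepsilon W/(2R)\rfloor$, which is at most $J/1000$. A tree node of depth at most $d$ has fixed load at most $\varepsilon W/2$, so it is feasible and Theorem 2 applies to its subinstance. Its bound is at least $J/1000>\mathrm{OPT}$, so it cannot be pruned. The tree therefore has at least $2^d=2^{\Omega(\varepsilon J)}$ nodes. □

The next lemma provides the clusters for Theorem 3. From here on, $R$ denotes the integer that it constructs.

**Lemma EC.3.** *Fix an integer $h\ge3$. For all large $g$, there are an even integer $R$ with $g^{(1-2/h)gh}\le R\le g^{gh}$ and integer labels $e(u,v)\in[0,R)$ on the edges of the complete graph with $gh$ vertices, such that every integer in $[0,R)$ is the total label of a Hamiltonian path.*

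*Proof.* Put $B=2\lfloor g/\ln^2g\rfloor$ and $r=\lfloor(1-1/h)g\rfloor$. We first find an $r\times g$ matrix $M$ with entries in $\{0,\dots,B-1\}$ and the following property: for any digits $z_1,\dots,z_r$ in this set, there are distinct columns $j_1,\dots,j_r$ with $M_{i,j_i}=z_i$.

Choose the entries independently and uniformly. If the property fails, Hall's theorem gives $s\ge1$ rows, a digit for each, and $s-1$ columns, such that none of these rows has its digit outside these columns. There are at most $g^{3s}$ such choices. For large $g$, each occurs with probability at most

$$(1-1/B)^{s(g-r)}\le e^{-sg/(hB)}\le g^{-4s}.$$

Since $\sum_{s\ge1}g^{-s}<1$, the required matrix exists.

Arrange the vertices in $h$ layers of size $g$. For $l<h$ and $i\le r$, give the edge between vertex $i$ of layer $l$ and vertex $j$ of layer $l+1$ the label $M_{ij}B^{(l-1)r+i-1}$. All other labels are zero. Let $R=B^{r(h-1)}$. Then $R\le g^{gh}$ and $\ln R=(1-o(1))(1-1/h)^2gh\ln g$, which gives the stated bounds.

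Write a given $z\in[0,R)$ in base $B$. Between layers $l$ and $l+1$, use the property of $M$ to match the first $r$ vertices of layer $l$ so as to produce the $l$-th group of $r$ digits. Complete this to a perfect matching, using edges of label zero. The matchings form $g$ disjoint paths from layer 1 to layer $h$, with total label $z$. Join these paths by edges from layer $h$ to layer 1, which have label zero because $h\ge3$. □

**Proof of Theorem 3.** (i) Put the depot at the origin of a line, and customers at $\pm2,\dots,\pm L$. The weight at $\pm j$ is $1/(j-1)-1/j$ for $j<L$, and the weight at $\pm L$ is $1/(L-1)$. On each side, the weight strictly beyond distance $x$ is then $1/x$, for integers $1\le x<L$. Hence

$$Q:=\sum_vw_v|v|=2\ln L+O(1).$$

Give each customer a twin of weight zero at the same location. Order the customers by distance from the origin, with each twin immediately before its customer. The prefix that ends with the twin of $v$ can be covered by going to $-v$ and sweeping to $v$, in time $3|v|$. Thus (1) gives $V^0\le3Q$.

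Now take any tour and delete the twins, which does not increase its cost. Call a customer a *record* if it is farther out than all earlier customers on its side. Split the records, up to the first one at distance $L$, into maximal runs on the same side. Let $x_1,\dots,x_k$ be the distances at which these runs end, so that $x_k=L$, and put $x_0=1$.

Call a customer *pending at $i$* if, at the end of run $i$, it is farther out than every customer visited on its side. If $v$ is pending exactly at $1,\dots,i$ for some $i\ge1$, then it lies on the side opposite to run $i$. Its arrival time is therefore at least $2(x_1+\dots+x_i)+|v|$. A customer that is never pending has arrival time at least $|v|$.

The weight pending at $i$ is $1/x_i+1/x_{i-1}$ for $i<k$, and $1/x_{k-1}$ for $i=k$. The tour therefore costs at least

$$Q+2\sum_{i=1}^k\Big(1+\frac{x_i}{x_{i-1}}\Big)-2\ \ge\ Q+2\gamma\ln L-2.$$

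Here we used $1+z\ge\gamma\ln z$ for $z>0$, which is the tangent inequality for the logarithm at $\gamma$. Letting $L\to\infty$ proves the claim.

(ii) Choose a metric instance $I$ with $\mathrm{OPT}(I)>\rho V^0(I)$, and let $m$ be its number of customers. Both values are continuous in the travel times, and rational metrics are dense among metrics. After scaling, we may therefore assume that its travel times $t$ are integers.

*Construction.* Fix an integer $h>\max\{2,1/\delta\}$. Put

$$y=\lceil\nu^{2/3}\rceil,\qquad g=\Big\lfloor\frac{\nu-m-4y-2}{2h}\Big\rfloor,$$

and take $R$ from Lemma EC.3. Then $R\ge\nu^{(1/2-1/h-o(1))\nu}$, so $R>\omega$ for large $\nu$.

Scale the metric of $I$ by $\Lambda=\lceil\nu^{7/6}\rceil R$, and attach a half-line at the depot. Add the following customers, all of weight zero:

- Two clusters $C_1,C_2$ of $gh$ customers each, located at the depot and labeled as in Lemma EC.3.
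- Two groups $G_1,G_2$ of $y$ customers each, located on the half-line at distances $R/2$ and $yR/2$, respectively.
- A set $H$ located at the depot, which brings the number of customers to $\nu$. It has at least $2y+2$ members, two of which we call $o_1$ and $o_2$.

For distinct vertices, define the new travel time as the distance between their locations plus $R+e(u,v)$, where $e=0$ except within a cluster. The added term lies in $[R,2R)$, so the new instance is metric. Its travel times are integers with $O(\nu\log\nu)$ bits. Deleting the added customers from a tour shows that its optimum is at least $\Lambda\,\mathrm{OPT}(I)$.

*The two intervals.* A first leg leaves the depot, traverses $C_1$, and ends at $o_1$. Its duration can be any integer in $[a,a+R)$, where $a=(gh+1)R$.

A second leg starts at $o_1$ and traverses $C_2$. It then visits $G_1$ in $i_1$ excursions and $G_2$ in $i_2$ excursions, where $1\le i_1,i_2\le y$. Each excursion ends at a new member of $H\setminus\{o_1,o_2\}$. The leg finishes with the rest of $H$ and ends at $o_2$. Its number of edges, $n_2$, does not depend on these choices. Its duration is

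$$n_2R+z+i_1R+i_2yR,$$

where $z\in[0,R)$ can be chosen freely. These durations cover all integers in $[a',a'+y^2R)$, where $a'=(n_2+1+y)R$.

Let $S_0$ be the set of all added customers. Apply Lemma 1 with

$$\sigma(z)=(C_1\cup\{o_1\},o_1,z),\qquad\sigma'(z)=(S_0,o_2,z),\qquad b=a+a'+y^2R-1.$$

We obtain a random time $Z\le2\nu R$ such that $\sigma'(Z+i)$ and $\sigma'(Z)$ are indistinguishable for all integers $0\le i\le(y^2-1)R$.

*The synchronized walk.* Let $v_1,\dots,v_m$ attain the minimum in (1) for $I$, with values $\tau_j$. Put $\sigma_0=\sigma'$ and

$$\sigma_j(z)=\big(S_0\cup\{v_1,\dots,v_j\},\ v_j,\ z+\Lambda\tau_j+jR\big).$$

The path that defines $\tau_j$ is a fixed action sequence leading from $\sigma'(z)$ to $\sigma_j(z)$. Hence $\sigma_j(Z+i)$ and $\sigma_j(Z)$ are reachable and indistinguishable for the same range of $i$.

The walk first follows an actual path to $\sigma_0(Z)$, at no cost. From $\sigma_{j-1}(Z)$ it visits $v_j$ and arrives in $\sigma_j(Z+\Delta_j)$, where

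$$\Delta_j=\Lambda\big(\tau_{j-1}+t(v_{j-1},v_j)-\tau_j\big).$$

This is a nonnegative integer. Since $I$ is fixed, $\Delta_j=O(\nu^{7/6}R)$, which is at most $(y^2-1)R$ for large $\nu$. The walk may therefore continue from $\sigma_j(Z)$. Its total cost is at most

$$\Lambda V^0(I)+(2\nu+m)R\sum_{j=1}^mw_{v_j}=\Lambda\big(V^0(I)+o(1)\big),$$

where the error term does not depend on the networks. Thus $\mathrm{OPT}>\rho\,\underline V$ for large $\nu$.

(iii) For $T>0$, let $\langle T\rangle$ be the largest integer power of $1+\varepsilon$ that does not exceed $T$, and put $\langle0\rangle=0$. Every positive arrival time lies in $[t,\nu t]$ for some travel time $t$. Arrival times therefore have at most $C=O(\nu^3/\varepsilon)$ distinct rounded values.

Merge reachable states $(S,v,T)$ and $(S,v,T')$ if $\langle T+d\rangle=\langle T'+d\rangle$ for the duration $d$ of every continuation from $(S,v)$, including partial and empty continuations. This equivalence relation is preserved by transitions, so it defines a network that satisfies Assumption 1.

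Fix $(S,v)$ with $|S|=j$. There are at most $j!$ reachable times. There are also at most $3(\nu-j)!$ continuations. For each of them, $\langle T+d\rangle$ is nondecreasing in $T$ and takes at most $C$ values over the reachable times. The number of classes is therefore at most

$$\min\{j!,\ 3C(\nu-j)!\}\le3C\lfloor\nu/2\rfloor!.$$

Summing over the at most $\nu2^\nu$ pairs $(S,v)$ gives the stated width.

The network records $(S,v)$, so each of its paths is a tour. Every node on the path contains the actual state of that tour, and all times in the node are within a factor $1+\varepsilon$ of the actual time. Each arc thus costs at least $1/(1+\varepsilon)$ times its actual cost, which gives $\mathrm{OPT}\le(1+\varepsilon)\underline V$. □
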